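# A Short Proof of the Approximation Guarantee for Cyclic Defender Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Stone and Tambe showed that, in a $T$-round security game against attackers with memory length $\Gamma$, some cyclic defender profile of any prescribed period $M$, $\Gamma<M\le T$, earns at least a fraction $(1-\frac{\Gamma}{M})\frac{Z-1}{Z+1}$ of the optimal normalized utility, where $Z=\lceil\frac{T-\Gamma+1}{M}\rceil$. This paper proves their theorem by computing one expectation: the defender repeats a randomly chosen block of the optimal profile. As in the original proof, normalized utilities are nonnegative and the attackers' initial belief is a strategy available to the defender. Under these assumptions we provide: (i) the short proof, for every memory length; (ii) the same guarantee for the exactly solved FixedSequence algorithm; and (iii) a sharper existence bound, with $\frac{T-\Gamma}{T+\Gamma}$ in place of $\frac{Z-1}{Z+1}$. An example shows that the assumption on the initial belief cannot be dropped.

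**Keywords:** Security Games, Repeated Game, Bounded Memory, Cyclic Strategy Profile

## 1 Introduction

In wildlife and fishery protection, attackers act often and learn of changes in the patrols only after a delay. Fang, Stone and Tambe [4] capture this in the LEAD game, where each round's payoff depends on the defender's current strategy and her previous $\Gamma$ strategies. Their main theorem states that little is lost by repeating a short sequence of strategies. It appears in [4] as Theorem 2 for one-round memory and as Theorem 3 for general memory.

Their proof solves two auxiliary maximization problems, one over cycles and one over open sequences, and compares the two optima. It then cuts the optimal profile into pieces, bounds each piece by the second optimum, accounts for an incomplete piece, and combines the estimates. It is written out for $\Gamma=1$, and the general case is described as similar.

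This paper makes three contributions, under the assumptions of that proof: nonnegative normalized utilities and an initial belief in the defender's strategy set. First, we prove the general theorem without auxiliary maximization and without partitioning the optimal profile. The approximation factor appears directly as a number of rounds, $(Z-1)(M-\Gamma)$, divided by a number of random choices, $(Z+1)M$. Second, the same expectation gives the guarantee for the FixedSequence algorithm when its optimization problem is solved exactly. Third, a variant of the random choice improves the existence bound.

## 2 Motivating Example

*Example 1.* Suppose that poachers remember one round, and that a ranger's optimal plan uses the strategies $x,y,z$ in three consecutive rounds. She decides to play $x,y,z,x,y,z,\dots$ instead. Every $y$ still follows $x$ and every $z$ still follows $y$, so these rounds pay exactly what they paid in the plan. Only the rounds that use $x$ can have a different history. If she picks the three consecutive rounds at random, then two out of every three rounds replay a random round of the plan. Apart from effects at the two ends of the plan, she keeps at least two thirds of its value in expectation.

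## 3 Problem Setting and the LEAD Game Model

Definition 1 records the part of the model of [4] that is needed here.

**Definition 1.** *The game has $T$ rounds, memory length $\Gamma\ge 0$, a finite or infinite strategy set $C$, an initial belief $c^0\in C$, and a utility function $f:C^{\Gamma+1}\to[0,\infty)$. A profile is a sequence $[c]=\langle c^1,\dots,c^T\rangle$ in $C$. With $c^t=c^0$ for $t\le0$, its normalized utility is*
$$U([c])=\frac1T\sum_{t=1}^T f(c^{t-\Gamma},\dots,c^t).$$

In a LEAD game, strategies are coverage vectors, and $L$ attackers respond to the belief $\eta^t=\sum_{\tau=0}^{\Gamma}\alpha_\tau c^{t-\tau}$. Target $i$ has rewards $R_i^a,R_i^d$ and penalties $P_i^a,P_i^d$ for the attacker and the defender. An attacker with parameter vector $\omega$ attacks it with probability proportional to $\exp(\omega_1\eta_i^t+\omega_2R_i^a+\omega_3P_i^a)$. The defender's expected payoff from such an attack is $c_i^tR_i^d+(1-c_i^t)P_i^d$.

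Her expected payoff in round $t$ is therefore a fixed function of $c^{t-\Gamma},\dots,c^t$. As in [4], $f$ is this function rescaled to $[0,1]$ using the smallest and largest payoff values, where for $L>1$ we take the payoff per attacker. Any other normalization with $f\ge0$ would serve equally well.

The condition $c^0\in C$ is implicit in [4], whose proof treats $\langle c^0,\dots,c^{M-1}\rangle$ as a feasible sequence. It holds automatically when $C$ contains all coverage vectors. Section 5 shows that the theorem fails without it.

## 4 Planning

**Theorem 1** (Fang, Stone and Tambe [4, Theorems 2 and 3])**.** *In the game of Definition 1, let $\Gamma<M\le T$ and $Z=\lceil\frac{T-\Gamma+1}{M}\rceil$. For every profile $[c]$, in particular an optimal one, there is a cyclic profile $[s]$ with period $M$ such that*
$$U([s])\ \ge\ \Big(1-\frac{\Gamma}{M}\Big)\frac{Z-1}{Z+1}\,U([c]).$$

The idea is that of Example 1. After the first $\Gamma$ rounds of a copied block, the attackers cannot tell the copy from the original. The only facts needed about $Z$ are $(Z-1)M\le T-\Gamma<ZM$.

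**Definition 2.** *A profile $[s]$ is cyclic with period $M$ if $s^t=s^{t-M}$ whenever $M<t\le T$.*

**Proof of Theorem 1:** Set $c^t=c^0$ also for $t>T$, and let $u_t=f(c^{t-\Gamma},\dots,c^t)\ge0$ for every integer $t$. Draw $j$ uniformly from the $(Z+1)M$ integers $-M,\dots,ZM-1$, and let $[s]$ repeat the block $c^{j+1},\dots,c^{j+M}$.

For $\Gamma<i\le M$, the $i$-th round of each repetition earns $u_{j+i}$, because its $\Gamma$ predecessors lie in the same repetition. The index $j+i$ is uniform on an interval that starts at $i-M\le0$ and ends at $ZM-1+i>T$. Hence
$$\mathbb E[u_{j+i}]\ \ge\ \frac{u_1+\dots+u_T}{(Z+1)M}\ =\ \frac{T\,U([c])}{(Z+1)M}.\tag{1}$$
The game contains at least $Z-1$ complete repetitions, each with $M-\Gamma$ such rounds, and all other rounds earn at least $0$. So
$$\mathbb E[U([s])]\ \ge\ \frac{(Z-1)(M-\Gamma)}{(Z+1)M}\,U([c]),$$
and some $j$ does at least as well as the expectation. □

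For $\Gamma=1$ we have $Z=\lceil T/M\rceil$, which gives Theorem 2 of [4]. The general statement is their Theorem 3.

## 5 Extensions

Nothing in this section is needed for Theorem 1.

### 5.1 The FixedSequence algorithm

The algorithm FS-M of [4] repeats a block $a=\langle a^1,\dots,a^M\rangle\in C^M$ chosen to maximize the utility of one period,
$$W(a)=\sum_{i=1}^M f(a^{i-\Gamma},\dots,a^i),$$
where superscripts are read modulo $M$. The proof in [4] shows, for $\Gamma=1$, that this particular profile meets the bound. Inequality (1) shows it for every $\Gamma$.

**Corollary 1.** *Under the assumptions of Theorem 1, if $a$ maximizes $W$, then the profile $[s]$ that repeats $a$ from any starting position satisfies the bound of Theorem 1.*

**Proof of Corollary 1:** For the random block used above, the terms of $W$ with $i>\Gamma$ are the numbers $u_{j+i}$. Thus (1) and maximality give
$$W(a)\ \ge\ \frac{M-\Gamma}{(Z+1)M}\,T\,U([c]).$$
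Rounds $\Gamma+1,\dots,\Gamma+(Z-1)M$ lie within the game and do not involve the initial belief. They form $Z-1$ full periods, so $T\,U([s])\ge(Z-1)W(a)$. □

### 5.2 A sharper bound

The factor $\frac{Z-1}{Z+1}$ is small when $M$ is comparable to $T$. Drawing the block from a circle replaces it with a factor that does not depend on $M$.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a cyclic profile $[s]$ with period $M$ such that*
$$U([s])\ \ge\ \Big(1-\frac{\Gamma}{M}\Big)\frac{T-\Gamma}{T+\Gamma}\,U([c]).$$

**Proof of Theorem 2:** Write $c^{1-\Gamma},\dots,c^T$ around a circle. Read $M$ consecutive entries from a uniformly random starting position, and let $[s]$ repeat them. Call a round *clean* if it is not among the first $\Gamma$ rounds of its repetition.

A clean round earns the value of $f$ on a uniformly random one of the $T+\Gamma$ arcs of $\Gamma+1$ entries. Of these arcs, $T$ correspond to the rounds of $[c]$, and the others have nonnegative value. So a clean round earns at least $T\,U([c])/(T+\Gamma)$ in expectation.

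From round $\Gamma+1$ on, runs of $M-\Gamma$ clean rounds alternate with runs of $\Gamma$ other rounds, starting with a clean run. Hence at least $(1-\frac\Gamma M)(T-\Gamma)$ rounds are clean. Sum over them, divide by $T$, and choose the best starting position. □

This bound is never weaker than that of Theorem 1. Indeed, $(Z-1)\Gamma\le(Z-1)M\le T-\Gamma$ gives $Z\Gamma\le T$, and so
$$(T-\Gamma)(Z+1)-(T+\Gamma)(Z-1)=2(T-Z\Gamma)\ge0.$$
For $T=100$, $M=50$ and $\Gamma=1$, the guarantee rises from below $0.33$ to above $0.96$.

### 5.3 The initial belief

The following LEAD game has $c^0\notin C$ and violates the conclusion of Theorem 1.

*Example 2.* Take five targets, one patroller and one attacker, with $\Gamma=1$, $\alpha_0=0$, $T=20$ and $M=2$. The factor in Theorem 1 is then $9/22$. Let all penalties be $0$ and all attacker rewards be $1$. Let $R_4^d=1$ and $R_i^d=1/10$ for $i\ne4$. Payoffs then range from $0$ to $1$, so no rescaling is needed.

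For $0<\varepsilon<1/4$, let $v_{ab}$ cover target $a$ with probability $1-3\varepsilon$, target $b$ with probability $0$, and each other target with probability $\varepsilon$. Let $\omega=(-\varepsilon^{-2},0,0)$. As $\varepsilon\to0$, an attacker with belief $v_{ab}$ attacks $b$ with probability tending to $1$. Thus $f(v_{ab},v_{a'b'})$ tends to $R_b^d$ if $a'=b$, and to $0$ otherwise.

Set $C=\{v_{12},v_{23},v_{31},v_{45}\}$ and $c^0=v_{54}$. In the limit, the total utilities are as follows.

- Playing $v_{45}$ once and then cycling through $v_{12},v_{23},v_{31}$ earns $1+18/10=14/5$.
- A profile of period $2$ that uses $v_{45}$ earns nothing after round 1, so it earns at most $1$.
- Any other profile of period $2$ earns nothing in round 1 and is rewarded on at most one of its two transitions, so it earns at most $10\cdot\frac1{10}=1$.

The limiting ratio is at most $5/14<9/22$. There are finitely many profiles, so the bound fails for all sufficiently small $\varepsilon$.

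## 6 Related Work

Theorem 1 and the FS-M algorithm are due to Fang, Stone and Tambe [4], who developed the model further as Green Security Games [5]. Their proof is the closest earlier argument. We keep from it the idea of giving up the rounds whose memory crosses the boundary of a block. Averaging over shifts to control boundary losses is also a standard idea, familiar from the approximation schemes of Hochbaum and Maass [6] and Baker [2]. The contribution here is to apply it directly to the payoff of the repeated block, which removes the intermediate optimization problems.

Repeating a block is a familiar device for bandits with memory as well. Malik, Li and Singh [7] use the near-optimality of cyclic policies of period $\sqrt T$ in tallying bandits. Clerici, Laforgue and Cesa-Bianchi [3, Proposition 2] bound the additive loss from repeating a block optimized without its initial rewards, assuming that the block length divides the horizon. Ahmadi et al. [1, Theorem 10] obtain an additive guarantee for repeating an optimal cycle against memory-limited count-based learners, with the cycle length not prescribed. None of these results is used in the proofs above.

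## 7 Conclusion

For games with nonnegative utilities and an initial belief in the strategy set, this paper (i) proved the cyclic approximation theorem of [4], for every memory length, by one expectation; (ii) derived the guarantee for exactly solved FS-M from the same inequality; and (iii) sharpened the existence bound. It also showed that the condition on the initial belief cannot be omitted.
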